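# An All-or-Nothing Law for the Conical Algorithm on Concave Programs with Two-Sided Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the conical algorithm for concave minimization on random instances, for all subdivision rules at once. The algorithm is assumed to subdivide the edge cone at a vertex, in the full space of $n$ variables. Let the feasible set be given by $O(n)$ two-sided Gaussian constraints, and let the objective be any concave function independent of them. Under mild conditions on the tolerance, we show that with high probability no family of $\exp(o(n))$ cones lowers the value $\zeta$ of the first linear program by more than $o(1+\zeta)$. Thus, outside a narrow window around $\zeta=1$, a proof of optimality takes either one cone or exponentially many. For quadratic objectives, with one-sided or two-sided constraints, we also locate the transition when the algorithm starts from the vertex optimal for a random linear term. Exponentially many cones can be necessary even with one nonlinear variable.

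**Key words:** Global optimization, concave minimization, conical algorithm, subdivision rule, average-case analysis.

## 1 Introduction

Minimizing a concave function over a polytope is a basic problem of global optimization, and the conical algorithm of Tuy [18] is the oldest method for it. The algorithm takes the cone spanned by the edges at a vertex, tries to discard it by solving a linear program, and subdivides it if the attempt fails. Much of the later work concerns the subdivision rule. After Zwart's counterexample [22] to the original version, convergence was obtained for exhaustive rules by Thoai-Tuy [17], for hybrid rules by Tuy [19], and for pure ω-subdivision by Jaumard-Meyer [12] and Locatelli [16]. Kuno-Ishihama [14] introduced ω-bisection, proved its convergence for strictly concave objectives, and found it faster than ω-subdivision on random quadratic programs (see also [15]). In their experiments, however, both rules took time exponential in the number of nonlinear variables.

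This raises the question of how much any rule can achieve on a typical instance. In integer programming, lower bounds for branch-and-bound on random or perturbed instances were proved by Chvátal [5], Frieze-Pegden [8] and Dey-Dubey-Molinaro [6], and a polynomial upper bound for a fixed number of constraints was proved in [7]. We know of no corresponding analysis of the conical algorithm, even for a single rule.

In this paper, we answer the question for Gaussian constraints, a standard model in the analysis of the simplex method [3]. The feasible set is $\{x\in\mathbb R^n \mid \|Ax\|_\infty\le 1\}$, where $A$ has $m=O(n)$ rows, and the objective is any concave function independent of $A$. Let $\zeta$ be the value of the first linear program, so that the initial cone is discarded when $\zeta\le1$. For a fixed relative tolerance and a mild scaling condition, we prove that $N$ cones can lower this value by only
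$$O\big((\zeta+1)\,[\ln (8N)/n]^{1/4}\big).$$
With high probability, this holds simultaneously for every starting vertex and every way of subdividing its edge cone, including those chosen with full knowledge of the instance.

For a quadratic objective $-cx-x^{\mathsf T}Wx$, it follows that any lower bound proved with $\exp(o(n))$ cones is already proved, up to a factor $1+o(1)$, by the initial cone. When $m\ge3n$, we obtain two further results, which also hold for one-sided constraints. First, if $\operatorname{tr}W$ exceeds a constant multiple of $\|c\|+\|W\|$, exponentially many cones are needed from every vertex. Second, if $c$ is a random unit vector and the algorithm starts from the vertex maximizing $cx$, the number of cones passes from one to $\exp(\Omega(n))$ when $\operatorname{tr}W$ is of order $1/n$.

Section 2 describes the algorithm and the random model. In Section 3, we prove a deterministic inequality that limits the gain from any subdivision. In Section 4, we estimate its error term and derive the main theorem. Section 5 treats quadratic objectives, and Section 6 discusses the scope of the results.

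## 2 The conical algorithm and the random model

Let $f:\mathbb R^n\to\mathbb R$ be concave, $n\ge3$. Let $A\in\mathbb R^{m\times n}$ have rank $n$ and rows $a_1,\dots,a_m$, and let
$$D=\{x\in\mathbb R^n\mid -\mathbf e\le Ax\le \mathbf e\},$$
where $\mathbf e$ is the all-ones column vector. To certify that an incumbent minimizes $f$ on $D$ within a tolerance, one has to prove that
$$f(x)\ge\gamma,\quad \forall x\in D, \tag{1}$$
where the *level* $\gamma$ is the incumbent value minus the tolerance. This is the last d.c. feasibility problem solved in the two-phase scheme of [14, 19]. Below, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

### Outline of the conical algorithm

A *basis* is a nonsingular matrix $B$ formed by $n$ rows of $A$, each multiplied by $+1$ or $-1$. Once a basis is chosen, we renumber the rows and change their signs so that $B$ consists of $a_1,\dots,a_n$. Let $v=B^{-1}\mathbf e$, and let $d_1,\dots,d_n$ be the columns of $-B^{-1}$. Every point can be written as
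$$x=v+\sum_{j=1}^n t_jd_j,\qquad t_j=t_j(x)=1-a_jx .$$
Note that
$$\sum_{j=1}^n d_j=-v,\qquad 0\le t_j(x)\le2\ \text{ for } x\in D. \tag{2}$$
The *initial cone* is $\Lambda=\{x\mid t(x)\ge0\}\supset D$. In the algorithm, $v$ is a nondegenerate vertex of $D$ and the $d_j$ are its edge directions. It will be useful to allow $v\notin D$ as well.

For a level $\gamma<f(v)$, let $h=f(v)-\gamma$ and
$$g(d)=\inf\{\tau>0\mid f(v+d/\tau)\ge\gamma\}.$$
This function is finite, nonnegative and sublinear. When $g(d)>0$, the vector $d/g(d)$ is the $\gamma$-extension of $d$. We write
$$w_j=g(d_j),\qquad \bar w_j=g(-d_j),\qquad \sigma_j=w_j+\bar w_j .$$

By a *cone* we mean a set $\Gamma=\{v+\sum_j\lambda_jq_j\mid\lambda\ge0\}\subset\Lambda$ with $q_1,\dots,q_n$ linearly independent. The bounding process solves the linear program
$$\zeta(\Gamma)=\max\Big\{\sum_{j=1}^n\lambda_jg(q_j)\ \Big|\ v+\sum_{j=1}^n\lambda_jq_j\in D,\ \lambda\ge0\Big\}, \tag{3}$$
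with $\max\emptyset=-\infty$. When the $q_j$ are $\gamma$-extensions, this is the usual auxiliary problem [11, 14]. The form (3) also allows unbounded level sets. If $\zeta(\Gamma)\le1$, then $g(x-v)\le1$ on $D\cap\Gamma$, so $f\ge\gamma$ there and $\Gamma$ is discarded. Otherwise $\Gamma$ is subdivided. Since $0\in D$ and $t(0)=\mathbf e$, the initial cone satisfies
$$\sum_{j=1}^n w_j\ \le\ \zeta(\Lambda)=\max_{x\in D}\sum_{j=1}^n t_j(x)w_j\ \le\ 2\sum_{j=1}^n w_j. \tag{4}$$

**Definition 2.1.** A *cover* is a finite family $\mathscr P$ of cones whose union contains $D$. Its value is $\zeta(\mathscr P)=\max_{\Gamma\in\mathscr P}\zeta(\Gamma)$. The cover *proves* $\gamma$ if $\zeta(\mathscr P)\le1$.

Whatever the subdivision rule, if the algorithm establishes (1), the discarded cones form a cover that proves $\gamma$. It therefore suffices to bound the size of covers. Since $g$ does not increase when $\gamma$ is lowered, a cover that proves $\gamma$ also proves every lower level. For a cover with $N$ cones, we write
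$$\eta=\big[\ln(8N)/n\big]^{1/4}.$$

### The random model

We fix a constant $L$ and assume that $n\le m\le Ln$. The entries of $A$ are independent standard normal variables, and $f$ is fixed before $A$ is drawn. The letters $K$ and $K_0$ denote constants, at least one, that depend only on $L$. The value of $K$ may differ between statements. An event holds *with overwhelming probability* if its probability is at least $1-K\exp(-n/K)$. By enlarging $K$, we may always assume that $n$ is large.

We use the theorem of Kashin [13] (see also Garnaev-Gluskin [9]) in the following form. With overwhelming probability,
$$\|\nu\|\le K_0\|\nu\|_1/\sqrt n\quad\text{for every row vector $\nu$ with } \nu A=0. \tag{5}$$

## 3 What a subdivision can gain

This section is deterministic. We show that a small cover contains a cone that differs from $\Lambda$ in only a few coordinates, on a face passing near an optimal solution of the first linear program. Counting faces that lie in the boundary is a known device for bounding triangulations and covers of cubes [2]. Here we apply it to a random face and keep track of the value (3).

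### Cones along a face of the initial cone

For a cone $\Gamma$, write $q_j=\sum_iT_{ij}d_i$. The matrix $T$ is nonnegative and nonsingular. Some term of its determinant is nonzero, so we may number the $q_j$ so that $T_{jj}>0$ for all $j$.

For $Z\subset\{1,\dots,n\}$, let $F_Z=\{x\mid t_i(x)=0,\ i\in Z\}$. We call $Z$ *closed* for $\Gamma$ if $T_{ij}=0$ whenever $i\in Z$ and $j\notin Z$. Also let
$$S(\Gamma,Z)=\{i\mid T_{ij}>0\text{ for some } j\notin Z,\ j\ne i\}.$$

**Lemma 3.1.** *If $\Gamma\cap F_Z$ has dimension $n-|Z|$, then $Z$ is closed for $\Gamma$, and every $x\in D\cap\Gamma\cap F_Z$ satisfies*
$$\zeta(\Gamma)\ge\sum_{j=1}^nt_j(x)w_j-\sum_{i\in S(\Gamma,Z)}t_i(x)\sigma_i. \tag{6}$$

*Proof.* Since $T\ge0$, the set $\Gamma\cap F_Z$ is generated by those $q_j$ with $T_{ij}=0$ for all $i\in Z$. Such an index $j$ is outside $Z$, because $T_{jj}>0$. There must be $n-|Z|$ of them, and hence $Z$ is closed.

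Let $S=S(\Gamma,Z)$ and $t=t(x)=T\lambda$ with $\lambda\ge0$. For $j\in Z$, we have $0=t_j\ge T_{jj}\lambda_j$, so $\lambda_j=0$. Consequently $t_j=T_{jj}\lambda_j$ for every $j\notin S$. For $j\notin Z$, we have $T_{jj}d_j=q_j-\sum_{i\in S\setminus\{j\}}T_{ij}d_i$, and sublinearity gives
$$T_{jj}w_j\le g(q_j)+\sum_{i\in S}T_{ij}\bar w_i .$$
Multiplying by $\lambda_j$ and summing, we obtain
$$\sum_{j\notin S}t_jw_j\le\sum_{j=1}^n\lambda_jg(q_j)+\sum_{i\in S}t_i\bar w_i,$$
which implies (6). □

**Lemma 3.2.** *Let $Z$ contain each index independently with probability $\rho\in(0,1)$. For any cone $\Gamma$ and any $k>0$,*
$$\Pr\big[Z\text{ is closed for }\Gamma\text{ and }|S(\Gamma,Z)|\ge2k\big]\le2\exp(-\rho k).$$

*Proof.* Let $S^<$ be the set of $i$ such that $T_{ij}>0$ for some $j<i$ outside $Z$. Define $S^>$ in the same way with $j>i$. Then $S(\Gamma,Z)=S^<\cup S^>$, and both sets avoid $Z$ if $Z$ is closed.

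Reveal the indices in increasing order. Whether $i\in S^<$ is known before $i$ is revealed, and such an $i$ then falls outside $Z$ with probability $1-\rho$. The probability that $|S^<|\ge k$ and $S^<\cap Z=\emptyset$ is therefore at most $(1-\rho)^k$. The reverse order gives the same bound for $S^>$. □

### A bound valid for every cover

Condition (5) allows us to move a feasible point onto $F_Z$ while changing its other slacks only slightly.

**Lemma 3.3.** *Assume (5), and let $0<\theta\le1/5$ and $K_0\sqrt{|Z|/n}\le\theta$. For every $x\in D$, there exists $x'\in F_Z$ such that*
$$|a_ix'|<1,\qquad |a_i(x'-x)|\le9\theta,\qquad \forall i\in\{1,\dots,m\}\setminus Z.$$

*Proof.* For $i\in Z$, let $b_i=1-(1-5\theta)a_ix\in[0,2]$. We claim that the box
$$\{z\in\mathbb R^m\mid z_i=b_i\ (i\in Z),\ \ |z_i|\le4\theta\ (i\notin Z)\}$$
contains a point $Ay$. If not, separation from the range of $A$ gives a vector $\nu$ with $\nu A=0$ and
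$$\sum_{i\in Z}\nu_ib_i>4\theta\sum_{i\notin Z}|\nu_i|.$$
By (5), however, $\sum_{i\in Z}|\nu_i|\le\sqrt{|Z|}\,\|\nu\|\le\theta\|\nu\|_1$. Hence $\sum_{i\in Z}|\nu_i|\le2\theta\sum_{i\notin Z}|\nu_i|$, a contradiction. The point $x'=(1-5\theta)x+y$ has the required properties. □

**Theorem 3.4.** *Assume (5). For every basis, every level $\gamma<f(v)$ and every cover $\mathscr P$,*
$$\zeta(\mathscr P)\ge\zeta(\Lambda)-20K_0\,\eta\,\sqrt n\,\|\sigma\|.$$

*Proof.* Let $\theta=\sqrt2K_0\eta$. If $\theta>1/5$, the claim follows from $\zeta(\mathscr P)\ge0$ and $\zeta(\Lambda)\le2\sqrt n\|\sigma\|$. Otherwise, draw $Z$ as in Lemma 3.2 with $\rho=\eta^2$, and take $k=\rho n$. The probability that the event of that lemma occurs for some cone of $\mathscr P$ is at most $2N\exp(-\rho^2n)=1/4$. By Markov's inequality, $\Pr[|Z|>2\rho n]\le1/2$. We can thus fix $Z$ such that $|Z|\le2\rho n$, and $|S(\Gamma,Z)|\le2\rho n$ for every $\Gamma\in\mathscr P$ for which $Z$ is closed.

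Let $x$ attain the maximum in (4), and let $x'$ be given by Lemma 3.3. A small neighborhood of $x'$ in $F_Z$ lies in $D$ and is covered by those cones of $\mathscr P$ that contain $x'$. One of them, say $\Gamma$, meets $F_Z$ in dimension $n-|Z|$. From Lemma 3.1 and (2),
$$\zeta(\Gamma)\ge\zeta(\Lambda)-9\theta\sum_{j\notin Z}w_j-2\sum_{j\in Z}w_j-2\sum_{i\in S(\Gamma,Z)}\sigma_i .$$
By the Cauchy-Schwarz inequality, the three subtracted terms total at most $(9\theta+4\sqrt{2\rho})\sqrt n\|\sigma\|$. Finally, $9\theta+4\sqrt{2\rho}\le13\theta\le20K_0\eta$. □

## 4 The all-or-nothing law

Our main result is the following.

**Theorem 4.1.** *Let $f$ be any concave function on $\mathbb R^n$. With overwhelming probability, for every basis, every level $\gamma$ with*
$$2^{-n}\le f(v)-\gamma\le2^n, \tag{7}$$
*and every cover $\mathscr P$, it holds that*
$$\zeta(\mathscr P)\ge\zeta(\Lambda)-K\eta\,[\zeta(\Lambda)+\beta],\qquad \beta=\max\Big\{1,\ \frac{f(v)-f(2v)}{f(v)-\gamma}\Big\}. \tag{8}$$
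*If $f$ is quadratic, (7) can be replaced by $\gamma<f(v)$.*

In view of Theorem 3.4, we have to show that $\sigma$ is not concentrated on a few edges. The edges at a vertex are strongly dependent, and the estimate must hold for exponentially many bases. Two lemmas deal with this. The first is a Brascamp-Lieb inequality on the rotation group, of the type due to Carlen-Lieb-Loss [4] and Barthe et al. [1]. We include their heat-flow argument in the form needed here.

**Lemma 4.2.** *Let $u_1,\dots,u_n\in\mathbb R^k$, $k\ge2$, satisfy $\sum_ju_ju_j^{\mathsf T}=I$ and $\|u_j\|^2\ge2/3$. Let $O$ be uniform on $SO(k)$. For bounded measurable functions $\varphi_j\ge0$,*
$$\mathbb E\prod_{j=1}^n\varphi_j(Ou_j)\le\prod_{j=1}^n\big[\mathbb E\,\varphi_j(Ou_j)^3\big]^{1/3}.$$

*Proof.* By approximation, assume that the $\varphi_j$ are smooth and positive. Give $SO(k)$ the bi-invariant Frobenius metric. Let $\exp(3\psi_j(s,O))$ be the solution at time $s$ of the heat equation with initial value $\varphi_j(Ou_j)^3$. Then $\partial_s\psi_j=\Delta\psi_j+3\|\nabla\psi_j\|_F^2$. With $\Psi=\sum_j\psi_j$, integration by parts gives
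$$\frac{d}{ds}\mathbb E\exp\Psi=\mathbb E\Big[\Big(3\sum_j\|\nabla\psi_j\|_F^2-\|\nabla\Psi\|_F^2\Big)\exp\Psi\Big].$$

The function $\psi_j$ remains invariant under right multiplication by rotations fixing $u_j$. Its gradient, translated on the left to the identity, is therefore $u_jz_j^{\mathsf T}-z_ju_j^{\mathsf T}$ for some $z_j\perp u_j$. The squared norm of this matrix is $2\|u_j\|^2\|z_j\|^2\ge\frac43\|z_j\|^2$. Since $[u_1,\dots,u_n]$ has spectral norm one,
$$\|\nabla\Psi\|_F^2\le4\Big\|\sum_ju_jz_j^{\mathsf T}\Big\|_F^2\le4\sum_j\|z_j\|^2\le3\sum_j\|\nabla\psi_j\|_F^2 .$$
Hence $\mathbb E\exp\Psi$ is nondecreasing. Its value at $s=0$ and its limit as $s\to\infty$ are the two sides of the inequality. □

**Lemma 4.3.** *For every $J>0$, there exists $C_J$ with the following property. Let $B$ be an $n\times n$ standard Gaussian matrix, and define $v$ and $d_j$ as in Section 2. Let $g$ be a finite nonnegative sublinear function that depends measurably on $v$ alone, and let $\sigma_j=g(d_j)+g(-d_j)$. Then, with probability at least $1-2\exp(-Jn)$,*
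$$\sqrt n\,\|\sigma\|\le C_J\Big[\sum_{j=1}^ng(d_j)+g(v)\Big]. \tag{9}$$

*Proof.* Let $O$ be an independent uniform rotation fixing $\mathbf e$. The matrix $O^{\mathsf T}B$ has the same distribution as $B$, and gives the same $v$ and $g$. We may therefore fix $B$ and prove (9) for $O^{\mathsf T}B$. Its edge directions are
$$d_j=-v/n-B^{-1}y_j,\qquad y_j=Ou_j,$$
where $u_j$ is the projection of the $j$th unit vector onto $\mathbf e^\perp$. These $u_j$ satisfy the assumptions of Lemma 4.2 in $\mathbf e^\perp$, and $\sum_jy_j=0$.

Let $p(y)=g(-B^{-1}y)$ on $\mathbf e^\perp$. Let $y$ be uniform on the sphere in $\mathbf e^\perp$ of radius $\|u_1\|$, and denote by $M$ and $b$ the mean and the maximum of $p$ on this sphere. We first show that, with the stated probability,
$$\sqrt n\,\Big(\sum_j[p(y_j)+p(-y_j)]^2\Big)^{1/2}\le C_J'\sum_jp(y_j) \tag{10}$$
for a constant $C'_J$. We may assume $b>0$.

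Since $p$ is a support function, there is a linear function $\ell\le p$ whose maximum on the sphere is also $b$. Standard estimates on the sphere (see e.g., [21]) give absolute constants $c_0,C_0>0$ such that, for all $s>0$,
$$\Pr\big[|p(y)-M|\ge s\big]\le2\exp(-c_0ns^2/b^2),\qquad \Pr\big[|\ell(y)|\le sb/\sqrt n\,\big]\le C_0s, \tag{11}$$
and $M\ge\mathbb E\max\{\ell(y),0\}\ge c_0b/\sqrt n$.

Thus $p(y)/M$ has a subgaussian tail with absolute constants. For some absolute constant $C_1$, we then have
$$\mathbb E\exp\big(3[p(y)+p(-y)]^2/(C_1M^2)\big)\le\exp(3).$$
By Lemma 4.2 and Markov's inequality, except with probability $\exp(-Jn)$,
$$\sum_j[p(y_j)+p(-y_j)]^2\le C_1(J+1)\,nM^2. \tag{12}$$

Next choose $\pi\in(0,1)$ with $2\pi^{1/6}\le\exp(-J)$. There exists $\xi>0$, depending only on $\pi$, such that
$$\Pr\big[p(y)+|\ell(y)|\le\xi M\big]\le\pi .$$
Indeed, if $M\sqrt n/b$ exceeds a suitable constant depending on $\pi$, the first estimate in (11) gives this for every $\xi\le1/2$. Otherwise, the second estimate gives it for sufficiently small $\xi$.

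Applying Lemma 4.2 to indicator functions, we see that this event occurs for at least half of the $y_j$ with probability at most $2^n\pi^{n/6}\le\exp(-Jn)$. Outside this case,
$$\xi Mn/2\le\sum_j\big[p(y_j)+|\ell(y_j)|\big]\le3\sum_jp(y_j).$$
The last inequality holds because $\sum_j\ell(y_j)=0$ and $\max\{\ell,0\}\le p$. Together with (12), this proves (10).

Finally, sublinearity and (2) give
$$p(y_j)\le g(d_j)+\frac{g(v)}n,\qquad \sigma_j\le p(y_j)+p(-y_j)+\frac{g(v)+g(-v)}n,\qquad g(-v)\le\sum_jg(d_j).$$
Hence (10) implies (9) with $C_J=C'_J+1$. □

There are at most $2^{m+n}$ bases, up to the order of the rows. With $J=L+3$, therefore, (9) holds with overwhelming probability for all bases and any $2n+1$ prescribed choices of $g$. When $g$ is a seminorm, we have $g(v)\le\sum_jg(d_j)$, and (9) yields
$$n\sum_{j=1}^ng(d_j)^2\le K\Big[\sum_{j=1}^ng(d_j)\Big]^2. \tag{13}$$

*Proof of Theorem 4.1.* Write $g_h$ for the function $g$ of Section 2 at the level $f(v)-h$. We apply (9) to $g_{2^k}$ for $|k|\le n$. If $2^k\le h\le2^{k+1}$, concavity gives $g_h\le g_{2^k}\le2g_h$. Hence, for all levels satisfying (7),
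$$\sqrt n\,\|\sigma\|\le K\Big[\sum_jw_j+g(v)\Big]. \tag{14}$$
Concavity also gives $f(v+v/\beta)\ge f(v)-[f(v)-f(2v)]/\beta\ge\gamma$, so that $g(v)\le\beta$. Now (8) follows from (4), (5), (14) and Theorem 3.4.

Suppose that $f$ is quadratic with Hessian $-2W$. Let
$$s_j=\nabla f(v)d_j,\qquad \kappa_j=d_j^{\mathsf T}Wd_j .$$
Then $w_j$ and $-\bar w_j$ are the roots of $hz^2+s_jz-\kappa_j=0$, and so
$$\bar w_j-w_j=s_j/h,\qquad w_j\bar w_j=\kappa_j/h,\qquad \sigma_j^2=s_j^2/h^2+4\kappa_j/h. \tag{15}$$
Apply (13) to the seminorms $|\nabla f(v)d|$ and $(d^{\mathsf T}Wd)^{1/2}$. By the last identity in (15), we obtain $\sqrt n\|\sigma\|\le K\sum_j\sigma_j$ for every $h>0$. Moreover,
$$\sum_j\sigma_j=2\sum_jw_j-\nabla f(v)v/h=2\sum_jw_j+g(v)-g(-v),$$
where we used the first identity in (15) for each $d_j$ and then for the direction $v$. Thus (14) holds at all levels. □

**Corollary 4.4.** *With overwhelming probability, the following holds for all $\delta,\varepsilon\in(0,1]$, every vertex $v$ of $D$, and every level satisfying (7) and*
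$$f(v)-\gamma\ge\varepsilon\,[f(v)-f(2v)]. \tag{16}$$
*If $\zeta(\Lambda)\le1$, the initial cone proves $\gamma$. If $\zeta(\Lambda)\ge1+\delta$, every cover that proves $\gamma$ has at least $\frac18\exp[(\delta\varepsilon)^4n/K]$ cones.*

*Proof.* The first statement holds by definition. In the second case, $\beta\le1/\varepsilon$, and (8) gives
$$K\eta\ge\frac{\zeta(\Lambda)-1}{\zeta(\Lambda)+1/\varepsilon}\ge\frac{\delta\varepsilon}3 .$$
Solving for $N$ gives the claim. □

Condition (16) is a relative tolerance requirement. It holds, for example, if the incumbent value is at most $f(v)$ and the tolerance is at least $\varepsilon$ times the oscillation of $f$ on $2D$.

## 5 Concave quadratic programs

In this section, the objective is
$$f(x)=-cx-x^{\mathsf T}Wx,$$
where $c$ is a row vector and $W\ne0$ is symmetric positive semidefinite. Its minimum $\alpha$ on the feasible set is negative. As in the experiments of [14], a relative tolerance $\varepsilon$ corresponds to the level $(1+\varepsilon)\alpha$. From (2) and (15),
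$$\sum_j\bar w_j=\sum_jw_j+(cv+2v^{\mathsf T}Wv)/h. \tag{17}$$
We first express Theorem 4.1 in terms of objective values.

**Theorem 5.1.** *With overwhelming probability, the following holds for every vertex of $D$. If a cover with $\eta\le1/K$ proves $\gamma$, then the initial cone alone proves $(1+K\eta^{1/3})\gamma$.*

*Proof.* Let $K$ be the constant in (8), and suppose that $\delta=(200K\eta)^{1/3}\le1$. It suffices to show that $\Lambda$ proves $(1+2\delta)\gamma$.

Since $D=-D$ and $\gamma\le\alpha$, we have $|cv|+v^{\mathsf T}Wv\le|\gamma|$. Consider first the level $(1+\delta)\gamma$, which the cover also proves. At this level, $\delta|\gamma|\le h\le3|\gamma|$. Since $f(v)-f(2v)=cv+3v^{\mathsf T}Wv$, we also have $\beta\le3/\delta$. With $\zeta=\zeta(\Lambda)$, (8) gives
$$\zeta-1\le\frac{\delta^3}{200}\Big(\zeta+\frac3\delta\Big).$$
It follows that $\zeta\le2$, and then that $\zeta-1\le\delta^2/40$. By (4) and (17), $\sum_j\bar w_j\le2+2/\delta$.

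At the level $(1+2\delta)\gamma$, the number $h$ is replaced by $(1+\rho)h$ with $\rho\ge\delta/3$. Let $w'_j\le w_j$ be the corresponding values of $g(d_j)$. Their quadratic equations, combined with (15), read
$$\rho\,(w_j')^2=(w_j-w'_j)(w'_j+\bar w_j).$$
Suppose that $\zeta'=\sum_jt_j(x)w'_j>1$ for some $x\in D$. By the Cauchy-Schwarz inequality and (2),
$$\frac\delta3<\rho\,(\zeta')^2\le(\zeta-\zeta')\Big(\zeta+2\sum_j\bar w_j\Big)\le\frac{\delta^2}{40}\cdot\frac{10}\delta=\frac\delta4,$$
which is a contradiction. □

### Exponential lower bound at every vertex

In the rest of this section, we assume $3n\le m\le Ln$. The feasible set $D'$ may be either $D$ or
$$D^+=\{x\mid Ax\le\mathbf e\},$$
and covers, their values and $\alpha$ refer to $D'$. With overwhelming probability,
$$\|A\|\le3\sqrt m,\qquad \|x\|\le10\ \text{ for all } x\in D^+ . \tag{18}$$
The first estimate is standard [21]. For the second, let $Y$ be the set of nonnegative unit row vectors in $\mathbb R^m$. Gordon's inequality [10] states that, for a standard Gaussian vector $z\in\mathbb R^m$,
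$$\mathbb E\min_{\|x\|=1}\max_{y\in Y}yAx\ \ge\ \mathbb E\max_{y\in Y}yz-\sqrt n .$$
The right-hand side is $\sqrt{m/2}-\sqrt n-O(1)\ge0.12\sqrt m-O(1)$. By Gaussian concentration, the min-max exceeds $\sqrt m/10$ with overwhelming probability. Since $yAx\le\sqrt m$ for $y\in Y$ and $x\in D^+$, (18) follows.

Let $U=10\|c\|+100\|W\|$, and define for each vertex
$$X(v)=n\sum_j\kappa_j=n\,\|W^{1/2}B^{-1}\|_F^2 .$$

**Lemma 5.2.** *With overwhelming probability, at every vertex $v$ of $D'$ with $X(v)>KU$, every cover that proves a level $\gamma\ge2\alpha$ has at least $\exp(n/K)$ cones.*

*Proof.* By (18), $|cx|+x^{\mathsf T}Wx\le U$ on $D'$. Hence the cover proves the level $-2U$, at which $U\le h\le3U$ and $\beta\le3$. Since $D\subset D'$, it also proves this level for $D$. Theorem 4.1 applies, because it does not require $v\in D$.

Suppose that $\eta$ is so small that the factor $K\eta$ in (8) is at most $1/5$. Then (4) and (8) give $\sum_jw_j\le2$, and (17) gives $\sum_j\bar w_j\le4$. By (15),
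$$\Big(\sum_j\sqrt{\kappa_j}\Big)^2=h\Big(\sum_j\sqrt{w_j\bar w_j}\Big)^2\le8h\le24U .$$
By (13), $X(v)$ is then at most a constant times $U$. If $X(v)/U$ exceeds this constant, $\eta$ must therefore be bounded below by a positive constant, which is the claim. □

**Corollary 5.3.** *Suppose $\operatorname{tr}W\ge K(\|c\|+\|W\|)$. With overwhelming probability, the conical algorithm needs at least $\exp(n/K)$ cones to attain any relative tolerance $\varepsilon\le1$ on $D'$, for every starting vertex and every subdivision rule.*

*Proof.* At every vertex, (18) gives $X(v)\ge n\operatorname{tr}W/\|B\|^2\ge\operatorname{tr}W/(9L)$. Apply Lemma 5.2. □

For example, the corollary applies to $f(x)=-cx-x_1^2-\dots-x_r^2$ with $\|c\|\le1$, as soon as $r$ exceeds a constant. The lower bound is exponential in the total number $n$ of variables, even if $r$ stays fixed.

### Location of the threshold

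Let $c$ now be uniform on the unit sphere and independent of $A$. Let $v$ be the vertex of $D'$ maximizing $cx$, which is almost surely unique when $D'$ is bounded. The matrix $W$ is nonrandom and may depend on $n$.

**Lemma 5.4.** *As $n\to\infty$, both $X(v)/(n\operatorname{tr}W)$ and its reciprocal are bounded in probability.*

*Proof.* Let $E=B^{-1}$. We first show that $\|E\|_F^2/n$ and its reciprocal are bounded in probability.

Fix $c$, and fix the indices and signs of a basis. Let $\mu=cE$ and $\tau=cv=\mu\mathbf e$. The basis is optimal when $\mu\ge0$ and $v$ satisfies the other constraints, and then $\tau>0$. This event depends on $B$ only through $(v,\mu)$. It therefore suffices to study the law of a Gaussian matrix $B$ given $(v,\mu)$.

Inversion of $k\times k$ matrices has Jacobian $|\det|^{-2k}$. Hence $E$ has density proportional to $\exp(-\|E^{-1}\|_F^2/2)\,|\det E|^{-2n}$. The conditions $E\mathbf e=v$ and $cE=\mu$ are linear in $E$, so the conditional density is proportional to the restriction of this function.

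Let the columns of $P$ and $R$ be orthonormal bases of $\mu^\perp$ and $v^\perp$, respectively, with $P^{\mathsf T}\mathbf e$ a multiple of the first unit vector. The matrices satisfying the two conditions are
$$E=\frac{v\mu}\tau+\Big(I-\frac{vc}\tau\Big)RHP^{\mathsf T}\Big(I-\frac{\mathbf e\mu}\tau\Big),\qquad H\in\mathbb R^{(n-1)\times(n-1)}. \tag{19}$$
Here $\det E$ is a constant multiple of $\det H$, and direct multiplication shows that
$$H=R^{\mathsf T}EP,\qquad E^{-1}=\mathbf ec/\tau+PH^{-1}R^{\mathsf T}.$$
Using the Jacobian again, we find that $G=H^{-1}$ has conditional density proportional to
$$(\det G)^2\exp\big(-\|G+P^{\mathsf T}\mathbf e\,cR/\tau\|_F^2/2\big).$$

Let $z_i$ be the component of the $i$th row of $G$ normal to the span of the other rows. Given those rows, $z_i$ has density proportional to $z^2\exp(-(z-b_i)^2/2)$ for some $b_i$, and $b_i=0$ for $i\ge2$. Therefore $\mathbb Ez_i^{-2}\le1$ for all $i$, and $\mathbb Ez_i^2=3$ for $i\ge2$. Since
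$$\|H\|_F^2=\sum_iz_i^{-2}\ge(n-2)^2\Big/\sum_{i\ge2}z_i^2,$$
Markov's inequality shows that $\|H\|_F^2/n$ and its reciprocal are bounded in probability.

For the optimal basis, (13) applied to $|cd|$ gives $\sqrt n\|\mu\|\le K\tau$. Also $1=\|\mu B\|\le3\sqrt m\|\mu\|$. Thus, with overwhelming probability,
$$\tau\ge1/K. \tag{20}$$
Since $\|v\|\le10$, the first term in (19) and the factors multiplying $H$ have bounded norms. We conclude that $\|H\|_F\le\|E\|_F\le K(1+\|H\|_F)$, which proves the assertion on $E$.

Finally, let $O$ be an independent uniform rotation of $\mathbb R^n$. The pair $(AO^{\mathsf T},cO^{\mathsf T})$ has the same law as $(A,c)$, and replaces $E$ by $OE$. Diagonalizing $W$ and $EE^{\mathsf T}$, we obtain
$$n\|W^{1/2}OE\|_F^2=\operatorname{tr}W\cdot\|E\|_F^2\cdot\Xi .$$
Given $E$, the variable $\Xi$ is a convex combination of variables $n(x^{\mathsf T}Oy)^2$ with fixed unit vectors $x,y$. Each of them has mean one and is at most $s$ with probability $O(\sqrt s)$. If $\Xi\le s/2$, those that are at most $s$ carry at least half of the weight. Hence $\mathbb E\,\Xi=1$ and $\Pr[\Xi\le s/2]=O(\sqrt s)$, and the lemma follows. □

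**Theorem 5.5.** *Let $3n\le m\le Ln$, let the feasible set be $D$ or $D^+$, and let $c$ be an independent uniform unit vector. Fix a relative tolerance $\varepsilon\in(0,1]$, and start the algorithm at the vertex $v$ maximizing $cx$. With probability tending to one as $n\to\infty$,*

*(i) if $n\operatorname{tr}W\to0$, the initial cone proves $(1+\varepsilon)f(v)$, and no subdivision is needed;*

*(ii) if $n\operatorname{tr}W\to\infty$, every subdivision rule needs at least $\exp(n/K)$ cones.*

*Proof.* (i) At this level, $h=\varepsilon|f(v)|\ge\varepsilon\tau\ge\varepsilon/K$ by (20). By (2), $(v^{\mathsf T}Wv)^{1/2}\le\sum_j\sqrt{\kappa_j}\le\sqrt{X(v)}$. Since $-cd_j=\mu_j\ge0$, we have $-s_j\le2\sqrt{X(v)\kappa_j}$. The equation for $w_j$ then gives
$$w_j\le\big(2\sqrt{X(v)}/h+1/\sqrt h\,\big)\sqrt{\kappa_j}.$$
On the feasible set, $\|t(x)\|=\|B(v-x)\|\le K\sqrt n$ by (18). Therefore
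$$\zeta(\Lambda)\le K\sqrt n\,\|w\|\le K\big(2X(v)/h+\sqrt{X(v)/h}\,\big),$$
which tends to zero in probability by Lemma 5.4.

(ii) We have $U\le10+100\operatorname{tr}W=o(n\operatorname{tr}W)$. By Lemma 5.4, $X(v)/U\to\infty$ in probability. The claim follows from Lemma 5.2, applied conditionally on $c$. □

For $f(x)=-cx-\kappa\|x\|^2$, the threshold is at $\kappa$ of order $n^{-2}$. For $f(x)=-cx-\kappa x_1^2$, which has a single nonlinear variable, it is at $\kappa$ of order $n^{-1}$.

## 6 Concluding remarks

The lower bounds apply equally to ω-subdivision, ω-bisection and exhaustive bisection, and they allow overlapping cones. They do not say that all rules perform alike, since the exponential number of cones above the threshold may well depend on the rule. They show that in the two-sided model no rule can substantially improve the first bound with subexponentially many cones.

The difficulty can lie in the method even when the problem is easy. Quadratic programs with a fixed number of negative eigenvalues can be approximated to any fixed relative accuracy in polynomial time [20]. Corollary 5.3 and Theorem 5.5 thus give a rigorous reason to branch in the space of the nonlinear variables, as decomposition methods do [11].

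Our results do not cover such reduced-space methods, nor variants that add cuts, place the apex in the interior of the feasible set, or use a bound stronger than (3). They are asymptotic, and we have not estimated the constants. The test problems of [14] have sign constraints and coefficients with nonzero mean, and so lie outside our model. For one-sided Gaussian constraints, we have proved the exponential bound and located the threshold, but the sharp estimate (8) relies on the bounded slacks in (2). Whether it holds there at the optimal vertex remains open, as does the best exponent in the definition of $\eta$.
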